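# Strong Pruning and the Cost/Prize Tradeoff Curve: Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Running the Goemans-Williamson algorithm for the rooted Prize Collecting Steiner Tree problem with varying prize multipliers yields a cost/prize tradeoff curve. With the original pruning rule, the points of this curve and its convex hull are within a factor of 2 of optimal. Johnson, Minkoff and Phillips introduced strong pruning, which is optimal for the tree grown in any one run, and suspected that it loses the factor-of-2 guarantee for points. We confirm this: on $n$ vertices the worst-case factor for a point lies between $n-2$ and $n$.

Our main results show that a polynomial loss remains when all multipliers are tried. With the unrooted growth phase of the same authors, the worst-case factor for the convex hull is $(1+o(1))\sqrt{2n}$. The worst-case factor for collecting half of a quota with the best subtree of any tree on the curve is $\Theta(n/\log n)$. Both lower bounds hold on planar graphs, and also for rooted growth. The bound for the hull applies to every pruning rule that never returns a tree of negative net worth. If prizes are inflated by a fixed factor $\theta\in[1,2]$ during pruning only, the hull factor for unrooted growth becomes $\Theta(n^{1-\theta/2})$. Thus doubling is the least inflation that restores a constant guarantee.

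## 1 Problem Definitions

An instance of the rooted *Prize Collecting Steiner Tree* (PCST) problem consists of a connected graph with edge costs $c(e)\ge0$, vertex prizes $p(v)\ge0$, and a root $r$ with $p(r)=0$. A tree is *rooted* if it contains $r$. Let $c(T)$ and $p(T)$ be the total cost and prize of $T$. The *net worth* of $T$ at multiplier $\alpha$ is
$$NW_\alpha(T)=\alpha p(T)-c(T).$$
For a quota $Q$ not exceeding the total prize, let $OPT(Q)$ be the least cost of a rooted tree with prize at least $Q$.

The Goemans-Williamson algorithm [10], or *GW-algorithm*, grows a tree and then prunes it. Johnson, Minkoff and Phillips [12] proposed a change to each phase. *Unrooted growth* treats the root like any other vertex. *Strong pruning* selects a rooted subtree of maximum net worth.

Let $S_\alpha$ be the strongly pruned tree obtained when all prizes are multiplied by $\alpha$. The *tradeoff curve* consists of the trees $S_\alpha$ for all $\alpha>0$, together with the one-vertex tree $\{r\}$. We measure its quality in three ways. Each ratio is the least $\kappa$ for which the stated condition holds on all instances with at most $n$ vertices.

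1. The *point ratio*: every tree $S$ on the curve has $c(S)\le\kappa\,OPT(p(S))$.
2. The *hull ratio*: for every $Q$, some convex combination of trees on the curve has average prize at least $Q$ and average cost at most $\kappa\,OPT(Q)$.
3. The *subtree ratio*: for every $Q$, some tree on the curve has a rooted subtree with prize at least $Q/2$ and cost at most $\kappa\,OPT(Q)$.

The tree $T$ returned by the original algorithm satisfies
$$NW_{2\alpha}(T)\ge 2\,NW_\alpha(O)\quad\text{for every rooted tree }O.\tag{1.1}$$
This is the Lagrangian multiplier preserving property [10, 5], and it bounds the point and hull ratios by 2. Feofiloff et al. [6] prove the analogous property for the unrooted problem, using unrooted growth and pruning in the original style.

The closest earlier work is Section 4.3 of [12]. It states the factor of 2 for points under the original pruning rule and suggests that strong pruning may lack it. We know of no previous counterexample, and of no previous bound on any of the three ratios for strong pruning. Table 1 lists ours.

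| Ratio | Lower bound, either growth rule | Upper bound, unrooted growth | Upper bound, rooted growth |
|---|---|---|---|
| Point | $n-2$ | $n$ | $n$ |
| Hull | $(1-o(1))\sqrt{2n}$ | $\sqrt{2n}$ | $n$ |
| Subtree | $\Omega(n/\log n)$ | $O(n/\log n)$ | $2n$ |

Table 1: Worst-case ratios of the tradeoff curve under strong pruning.

## 2 Motivating Applications: Quotas and Budgets

A planner with a prize quota or a cost budget has no natural multiplier, and so tries many. This approach underlies the $k$-MST algorithms of Garg [7, 8] and the recent 1.94281-approximation of Gholami et al. [9]. Fast implementations of the GW-algorithm are designed to retain the Lagrangian property [11].

Each ratio corresponds to one use of the curve. The point ratio says whether a plotted point can be trusted. The hull ratio governs methods that interpolate between points, such as the minimum latency algorithm of Archer, Levin and Williamson [3]. The subtree ratio limits the Quota and Budget heuristics of [12], which cut a tree on the curve down to size. Our lower bound for it allows any choice of multipliers and exact optimization of the subtree.

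In the experiments of [12], strong pruning gave the worse curve on 11 of 12 street maps, by 2.6% on average. The results below show that in the worst case the difference is polynomial in $n$.

## 3 The GW-Algorithm with a Prize Multiplier

**3.1 Growth and Pruning.** We follow the conventions of [12]. Each vertex $v$ begins as an active component with *surplus* $\alpha p(v)$. An active component spends its surplus at unit rate. Let $d_v$ be the total time for which $v$ has so far belonged to active components. An edge $uv$ between different components is *tight* when $d_u+d_v=c(uv)$.

At each instant, tight edges between different components are first *bought*, one at a time and in any order. Each purchase merges two components into an active one and adds their surpluses. Active components with no surplus then become inactive, and we record their vertex sets as *dead sets*. The process runs until nothing is active. The state "at time $t$" is the state after all events at $t$.

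This describes unrooted growth, in which every merge involves at least one active component. *Rooted growth* differs only in that the root component is always inactive. All our results hold for every order of buying tight edges.

Let $F_\alpha$ be the tree of bought edges in the final root component. Strong pruning at multiplier $b$ returns a rooted subtree of $F_\alpha$ that maximizes $NW_b$ [12, Theorem 3.1]. It discards branches of net worth zero, so it returns the smallest such subtree. Ordinarily $b=\alpha$. We call the choice $b=\theta\alpha$ *$\theta$-pruning*. (Rescaled prizes are used for a different purpose in [2, 1].)

If $U$ is a rooted subtree of $F_\alpha$, then the net worths of $S_\alpha\cap U$ and $S_\alpha\cup U$ have the same sum as those of $S_\alpha$ and $U$. Since $S_\alpha$ is a maximizer,
$$NW_\alpha(S_\alpha\cap U)\ge NW_\alpha(U).\tag{3.1}$$

**3.2 Stopping the Growth Early.** The lemmas of this section adapt the analysis of [10] to a run stopped at time $t$. Let $C$ be the root component at that time. Let $y_X$ be the time for which the set $X$ has been an active component. Past and present components form a laminar family, and a component $K$ has surplus
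$$s(K)=\alpha p(K)-\sum_{X\subseteq K}y_X\ge0.$$
Hence every vertex set $Z$ satisfies
$$\sum_{X\subseteq Z}y_X\le\alpha p(Z),\quad\text{with equality if $Z$ is a union of dead sets.}\tag{3.2}$$
The sets crossed by an edge have total $y$-value at most the cost of that edge, with equality for bought edges.

**LEMMA 3.1.** *For either growth rule and any rooted tree $O$, there is a time $t\le c(O)$ at which $s(C)\ge NW_\alpha(O)$.*

*Proof.* Let $t$ be the first time at which no active non-root component meets $O$. Before $t$, at least two components meet $O$, so each component meeting $O$ is crossed by an edge of $O$. Therefore
$$t\le\sum_{X\text{ meets }O}y_X\le c(O).$$
Let $Z$ be the union of the components meeting $O$ at time $t$. Of these, only $C$ can have positive surplus. Applying (3.2) to $Z\setminus O$ gives
$$s(C)=\alpha p(Z)-\sum_{X\subseteq Z}y_X\ge\alpha p(O)-\sum_{X\text{ meets }O}y_X\ge NW_\alpha(O).\qquad\square$$

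Define the *potential* at time $t$ by
$$\phi=\begin{cases}s(C)&\text{for rooted growth,}\\ s(C)+(t+d_r)/2&\text{for unrooted growth.}\end{cases}$$
Call a nonempty subset $N$ of a component $K$ *closed* if bought edges connect it and $K\setminus N$ is a union of dead sets. We identify such a set with its tree of bought edges.

We also use an elementary count. For any set $A$ of nodes in a tree with at least two nodes,
$$\sum_{x\in A}\deg(x)\le2|A|-2+(\text{number of leaves outside }A).\tag{3.3}$$

**LEMMA 3.2.** *For either growth rule, suppose that $s(C)>0$ at time $t$. Every closed subset of $C$ containing $r$ (for example $C$ itself) contains a rooted subtree $U$ such that $D=\alpha p(U)-\phi$ satisfies*
$$c(U)/2\le D\le(n-1)t.$$
*In particular, $NW_{\theta\alpha}(U)\ge\theta\phi-(2-\theta)D$ for every $\theta$.*

*Proof.* Let $U$ be a minimal closed set that contains $r$ and lies in the given set. A dead set that meets $U$ and avoids $r$ is crossed by at least two edges of $U$, since otherwise it could be removed. Let $a(\xi)$ be the number of active components meeting $U$ at time $\xi$. Equality in (3.2) for $C\setminus U$ gives
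$$\alpha p(U)-s(C)=\int_0^ta(\xi)\,d\xi\le(n-1)t+d_r.$$
We have $d_r\le t$, and $d_r=0$ for rooted growth. So $D\le(n-1)t$.

Contract the components at time $\xi$ in $U$. The result is a tree whose only possible inactive leaf is the root node. The cost $c(U)$ is the integral of the degree sum of the active nodes. By (3.3) this sum is at most $2a(\xi)$, which settles rooted growth.

For unrooted growth the sum is at most $2a(\xi)-2$ while the root is active. While the root is inactive, its component is a dead set. That set cannot contain $U$, for then $C$ would be a union of dead sets and would have no surplus. The contracted tree thus has at least two nodes, and the sum is at most $2a(\xi)-1$. Integrating,
$$c(U)\le2\int_0^t a(\xi)\,d\xi-2d_r-(t-d_r)=2D.\qquad\square$$

**3.3 Unrooted Growth: Varying the Multiplier.** We now fix $t$ and regard $\phi$ as a function of $\alpha$. By Lemma 3.2, the net worth of $U$ can fall far below $\phi$ only if $D$ is large. The next lemma says that $\phi$ must then grow quickly with $\alpha$. Both of our main upper bounds rest on it.

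**LEMMA 3.3.** *Use unrooted growth, fix $t$, and suppose that $s(C)>0$ at time $t$ for the multiplier $\alpha_0$. Then for $\alpha\ge\alpha_0$ we have $s(C)>0$, and $\phi$ is nondecreasing. For all but finitely many such $\alpha$, the function $\phi$ is locally affine, and the tree $U$ of Lemma 3.2 can be chosen so that $\phi'(\alpha)\ge p(U)$. Equivalently,*
$$\alpha\phi'(\alpha)\ge\phi+D.\tag{3.4}$$

*Proof.* We begin with monotonicity, a form of which is noted in [12]. Compare runs with multipliers $\alpha\le\hat\alpha$. We claim that at all times:

- each $d_v$ is at least as large in the second run;
- each component of the second run is a union of components of the first, and has at least their total surplus.

Between events, a component of the second run that contains an active component of the first has positive surplus, and so is active. It spends at rate 1, while its parts together spend at rate at least 1. If it contains no active component of the first run, its parts have no surplus. At an event, an edge bought in the first run is either tight or internal to a component in the second, and merges add surpluses. This proves the claim.

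Hence $s(C)$ and $\phi$ are nondecreasing in $\alpha$. Taking $\hat\alpha=\alpha$ shows that $\phi$ does not depend on tie-breaking.

Next we track two quantities through a run. For an active component $K$, let $e(K)$ be $s(K)$ plus the current time. For an inactive one, let $e(K)$ be the time at which it died. For $v\in K$ put $\lambda_v=e(K)-s(K)-d_v$. These values change only at merges. Initially $e(\{v\})=\alpha p(v)$ and $\lambda_v=0$. Suppose that $xy$ is bought at time $\xi$, joining components $A\ni x$ and $B\ni y$.

(i) If both are active, then $(\xi-\lambda_x)+(\xi-\lambda_y)=c(xy)$. No $\lambda_v$ changes, and
$$e(A\cup B)=e(A)+e(B)-\tfrac12\bigl(c(xy)+\lambda_x+\lambda_y\bigr).$$

(ii) If only $A$ is active, then $(\xi-\lambda_x)+(e(B)-\lambda_y)=c(xy)$. Now $e(A\cup B)=e(A)$. The values $\lambda_v$ for $v\in A$ are unchanged, and those for $v\in B$ increase by
$$\xi-e(B)=c(xy)+\lambda_x+\lambda_y-2e(B).$$

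There are finitely many possible sequences of purchases and deactivations up to time $t$. For a fixed sequence, these formulas make all event times, and all values $e(K)$ and $\lambda_v$, affine in $\alpha$. The multipliers for which the sequence is a legal run are then defined by linear constraints, so they form an interval. Exclude the endpoints of these intervals. At any remaining $\alpha$, the sequence actually followed is legal in a neighborhood of $\alpha$, and we may differentiate along it.

We show by induction that every component $K$ has a closed subset $N(K)$, and closed subsets $N_v\supseteq N(K)\cup\{v\}$ for $v\in K$, such that
$$e(K)'\ge p(N(K)),\qquad-\tfrac12\lambda_v'\ge p(N_v\setminus N(K)).\tag{3.5}$$
(The sets $N(K)$ resemble the kernels used in analyzing Garg's algorithm [8, 4].) For a singleton, both sets are the singleton itself. By laminarity, the union of two intersecting closed subsets of a component is closed.

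In case (i), put $N(A\cup B)=N_x\cup N_y$, and enlarge every $N_v$ by this set. All these sets are closed in $A\cup B$. Differentiating the formula in (i) gives $e(A\cup B)'\ge p(N_x)+p(N_y)$. The set differences in (3.5) can only shrink, so the second inequality persists.

In case (ii), $B$ is a dead set, so closed subsets of $A$ are closed in $A\cup B$. Put $N(A\cup B)=N(A)$, and keep $N_v$ for $v\in A$. For $v\in B$, replace $N_v$ by the closed set $N_x\cup N_y\cup N_v$. In terms of the old sets, the new value of $-\frac12\lambda_v'$ is at least
$$p(N_v\setminus N(B))+p(N_x\setminus N(A))+p(N_y\setminus N(B))+p(N(B)).$$
This is at least $p\bigl((N_x\cup N_y\cup N_v)\setminus N(A)\bigr)$, which completes the induction.

At time $t$ the component $C$ is active, so $\phi=e(C)-\lambda_r/2$. By (3.5), $\phi'\ge p(N_r)$. Now apply Lemma 3.2 to $N_r$. $\square$

## 4 Points, Hulls, and Subtrees

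**4.1 Individual Points.** We first settle the question raised in [12].

**THEOREM 4.1.** *For either growth rule and $n\ge4$, the point ratio of strong pruning lies between $n-2$ and $n$, and its hull ratio is at most $n$. With 2-pruning, both ratios are at most 2.*

*Proof.* For the lower bound, let $m=n-3$ and $0<\delta<1$. Take a path $r,a_1,\dots,a_m,z$ whose first edge costs 1 and whose other edges cost 2. Add an edge $rz$ of cost $1+\delta$, and a leaf $w$ joined to $r$ at cost $m+1-\delta$. Each $a_i$ has prize 1, and $z$ and $w$ each have prize $m+1$.

Let $\alpha=1$. The whole path is bought at time 1, so $rz$ is never bought. The edge $rw$ is bought before $w$ runs out of surplus. Every rooted subpath of the path has net worth at most 0, so strong pruning keeps only $rw$. This collects prize $m+1$ at cost $m+1-\delta$, whereas $OPT(m+1)\le1+\delta$. Now let $\delta\to0$.

For the upper bounds, let $O$ be a rooted tree with $NW_\alpha(O)>0$. Lemmas 3.1 and 3.2 give a rooted subtree $U$ of $F_\alpha$ with
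$$NW_\alpha(U)\ge\alpha p(O)-n\,c(O),\qquad NW_{2\alpha}(U)\ge2\alpha p(O)-2c(O),\qquad c(U)\le2n\,c(O).\tag{4.1}$$
If $NW_\alpha(O)\le0$, then $U=\{r\}$ satisfies (4.1).

Take $\kappa=n$ for strong pruning and $\kappa=2$ for 2-pruning. For every $b>0$, the tree $S$ on the curve that was pruned at multiplier $b$ then satisfies
$$NW_b(S)\ge b\,p(O)-\kappa\,c(O)\quad\text{for all rooted trees }O.\tag{4.2}$$
Choosing $O$ optimal for the quota $p(S)$ bounds the point ratio.

Suppose that the hull condition fails for $Q$ and $\kappa$. Then a line strictly separates the finitely many points of the curve from the quadrant $\{p\ge Q,\ c\le\kappa\,OPT(Q)\}$. Perturbing the line if necessary, we obtain $\beta>0$ with
$$NW_\beta(S)<\beta Q-\kappa\,OPT(Q)\quad\text{for every $S$ on the curve.}\tag{4.3}$$
This contradicts (4.2). $\square$

The statement about 2-pruning is essentially the known inequality (1.1). The lower bound remains linear for 0-1 prizes: replacing $z$ and $w$ by zero-cost stars of $m+1$ unit-prize vertices gives a ratio tending to one third of the number of vertices.

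**4.2 The Convex Hull.** A single bad point does little harm if other multipliers supply good ones. The next theorem shows that they need not.

**THEOREM 4.2.** *Fix $1\le\theta<2$.*

*(a) For unrooted growth, the hull ratio of $\theta$-pruning is at most $\theta(2n)^{1-\theta/2}$.*

*(b) For either growth rule, it is at least $(1-o(1))(2n/\theta)^{1-\theta/2}$, even on outerplanar graphs.*

*(c) For either growth rule, every pruning rule that always returns a rooted subtree $T$ of $F_\alpha$ with $NW_\alpha(T)\ge0$ has hull ratio at least $(1-o(1))\sqrt{2n}$.*

With unrooted growth, strong pruning therefore has hull ratio $(1+o(1))\sqrt{2n}$. This is asymptotically the best possible among rules that guarantee nonnegative net worth.

*Proof of (a).* Let $\kappa=\theta(2n)^{1-\theta/2}$. Suppose that the hull condition fails for $Q$, and take $\beta$ as in (4.3). Put
$$\alpha_0=\beta/\kappa,\qquad\alpha_1=\beta/\theta,\qquad q=Q-OPT(Q)/\alpha_0.$$
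Then $NW_\beta(S)<\beta q$ for every $S$ on the curve. The tree $\{r\}$ shows that $q>0$. For $\alpha\le\alpha_1$, every $S$ on the curve satisfies
$$NW_{\theta\alpha}(S)\le\frac{\theta\alpha}{\beta}NW_\beta(S)<\theta\alpha q.\tag{4.4}$$

Apply Lemma 3.1 at $\alpha_0$ to an optimal tree for $Q$. This gives a time $t$ at which $s(C)\ge\alpha_0q>0$. Keep this $t$ fixed, and put $\psi(\alpha)=\phi(\alpha)-\alpha q$. By the definition of the potential, $\psi(\alpha_0)\ge t/2$.

For $\alpha\in[\alpha_0,\alpha_1]$, the tree $U$ of Lemma 3.2 is one of the subtrees available to $\theta$-pruning. So (4.4) gives $\theta\phi-(2-\theta)D<\theta\alpha q$, and therefore
$$\psi(\alpha)<\frac{2-\theta}{\theta}\,D\le(n-1)t.\tag{4.5}$$
Let $\gamma=2/(2-\theta)$. By (3.4) and (4.5), at all but finitely many points,
$$\alpha\psi'\ge\psi+D\ge\gamma\psi.$$
Any jumps of $\psi$ are upward, because $\phi$ is nondecreasing. Hence $\psi(\alpha)/\alpha^\gamma$ is nondecreasing on $[\alpha_0,\alpha_1]$, and
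$$\psi(\alpha_1)\ge(\kappa/\theta)^\gamma\,t/2=nt.$$
This contradicts (4.5). $\square$

*Proof of (b).* The graph is a fan: a *rim* path $v_0,\dots,v_m$, where $m=n-2$, with a *spoke* from $r$ to each $v_i$. The valuable vertex is $v_0$. As $\alpha$ increases, the growth phase connects it to the root through a longer and longer part of the rim. We choose the prizes so that the route lengthens just as it is about to become profitable.

Let $n$ be large, $\epsilon=1/\lceil\sqrt n\,\rceil$, and $\rho=(1-\epsilon)/\theta$. Start with $p(v_0)=P_0=\ell_0=1$. For $i=1,\dots,m$, define
$$\rho_i=\min(\rho,\epsilon\ell_{i-1}),\qquad b_i=\ell_{i-1}/P_{i-1},\qquad p(v_i)=\theta\rho_i/b_i,$$
$$\ell_i=\ell_{i-1}+2\rho_i,\qquad P_i=P_{i-1}+p(v_i).$$
Also put $b_{m+1}=\ell_m/P_m$. The edge $v_{i-1}v_i$ costs $2\rho_i$, and the spoke $rv_i$ costs $1+\epsilon(m-i)/m$.

The $\rho_i$ are nondecreasing. With $u_i=\rho_i/\ell_{i-1}\le\epsilon$, we have $\ell_i=(1+2u_i)\ell_{i-1}$ and $P_i=(1+\theta u_i)P_{i-1}$. Thus
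$$b_1=1,\qquad b_i<b_{i+1}\le(1+\epsilon)b_i.$$
Only $O(\epsilon^{-1}\log\epsilon^{-1})=o(n)$ indices have $\rho_i<\rho$, so $\ell_m=(1-o(1))2n/\theta$. Moreover,
$$\ln P_m\le\theta\sum_i u_i\le\theta(\tfrac12+\epsilon)\ln\ell_m.$$
It follows that
$$b_{m+1}\ge(1-o(1))(2n/\theta)^{1-\theta/2}.\tag{4.6}$$

Fix $\alpha$, put $b=\theta\alpha$, and let $k$ be the number of indices $i\in\{1,\dots,m\}$ with $b_i\le b$.

*Growth.* We claim that no spoke $rv_j$ with $j<k$ is bought. Assume $k\ge1$. No spoke is tight before time 1, and until then the component of $v$ has surplus at least $\alpha p(v)-\xi$ at time $\xi$. Now $\alpha p(v_0)\ge\rho$, and $\alpha p(v_i)\ge\rho_i$ for $1\le i\le k$. By induction on $i\le k$, the vertex $v_i$ joins the component of $v_0$ by time $\rho_i$ and is active throughout $[0,\rho)$.

So $v_0,\dots,v_k$ have equal $d$-values at all times, and share a component from time $\rho$ on. The spoke $rv_k$ is strictly the cheapest of their spokes, which proves the claim.

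*Net worths.* For $0\le i\le k$, put
$$f(i)=b\sum_{h=i}^kp(v_h)-1-2\sum_{h=i+1}^k\rho_h.$$
In particular, $f(0)=bP_k-\ell_k$. For $1\le i\le k$ we claim that
$$f(i)\le f(k)\quad\text{or}\quad f(i)<f(0).\tag{4.7}$$
If $\theta b\le2b_i$, then $b\,p(v_h)\le2\rho_h\le2\rho_{h+1}$ for $i\le h<k$. This gives the first alternative. Otherwise $b>2/\theta>2\rho_i$, and $b\,p(v_h)>2\rho_h$ for $1\le h<i$. Then
$$f(0)-f(i)=b-2\rho_i+\sum_{h=1}^{i-1}\bigl(b\,p(v_h)-2\rho_h\bigr)>0.$$

*Pruning when $b\le b_{m+1}$.* Here $b\le b_{k+1}$, so $f(0)\le0$. If $k\ge1$, then also $f(k)\le(1+\epsilon)\theta\rho-1<0$. By (4.7), every $f(i)$ is at most 0. For $h>k$ we have $b\,p(v_h)<\theta\rho_h<\min(1,2\rho_h)$.

In a rooted subtree of $F_\alpha$, each branch at the root consists of a spoke and a rim segment $v_i,\dots,v_j$ with $j\ge k$. The net worth of this branch is at most $f(i)$ if $i\le k$, and is negative if $i>k$. Pruning therefore returns $\{r\}$.

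*Pruning when $b>b_{m+1}$.* Now $k=m$, and $\alpha>1$ because $n$ is large. So $F_\alpha$ is the path $r,v_m,\dots,v_0$. Its nontrivial rooted subtrees have net worths $f(0),\dots,f(m)$, and $f(0)>0$. The difference $f(0)-f(m)$ increases with $b$ and is already positive at $b_{m+1}$. By (4.7), pruning keeps the whole path.

The curve thus has only two (prize, cost) points, $(0,0)$ and $(P_m,\ell_m)$. A convex combination with prize at least 1 costs at least $b_{m+1}$, while the spoke $rv_0$ shows that $OPT(1)\le1+\epsilon$. Now apply (4.6). $\square$

*Proof of (c).* Use the same fan with $\theta=1$. For $\alpha<b_{m+1}$ we have $\alpha<b_{k+1}$, so every nontrivial branch has strictly negative net worth. The rule must return $\{r\}$. For $\alpha\ge b_{m+1}$ it returns a rooted subpath $T$ of $r,v_m,\dots,v_0$. The case $b=b_{m+1}$ above shows that $c(T)\ge b_{m+1}p(T)$. Again, every convex combination with prize at least 1 costs at least $b_{m+1}$. $\square$

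**4.3 Subtrees.** The heuristics of [12] fill gaps in the curve by deleting parts of a larger tree. Strong pruning can defeat this. It may discard the vertices whose prizes paid for a long path, and yet keep the path.

**THEOREM 4.3.**

*(a) For every integer $L\ge2$ there is a planar instance with $O(L\log L)$ vertices, edge costs in $[1,4]$, and $OPT(1)\le4$, with the following property. For either growth rule and every $\alpha$, each rooted subtree of $S_\alpha$ of cost at most $2L$ has prize at most $1/L$.*

*(b) The subtree ratio of strong pruning is $\Theta(n/\log n)$ for unrooted growth. For rooted growth it is $\Omega(n/\log n)$ and at most $2n$.*

Part (a) also applies to the Budget problem. A heuristic that selects subtrees from this curve may exceed its budget by a factor of $\Omega(n/\log n)$ and still collect a vanishing fraction of the optimal prize.

*Proof of (a).* Let $J=\lceil\log_{4/3}(5L^2)\rceil$. Join a vertex $z$ of prize 1 to $r$ by an edge of cost 4. For each *level* $j=1,\dots,J$, add a *spine*, which is a path from $z$ to $r$ with $L$ internal vertices of prize 0. From each internal vertex hang a *tail*, which is a path of five new vertices, each of prize $(3/4)^j$. All new edges cost 2, except that the last edge $x_jr$ of spine $j$ costs $2-j/(J+1)$. There are $6LJ+2$ vertices.

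If $\alpha<2$, every vertex has multiplied prize below the cost of each incident edge. Then $S_\alpha=\{r\}$.

Otherwise, let $k$ be the largest level with $\alpha(3/4)^k\ge3/2$. Internal spine vertices are inactive until time 2, so no edge at the root is tight by time 3. A tail of level at most $k$ becomes one component at time 1, with surplus at least $5/2$. It reaches its spine vertex at time 2 and keeps that vertex active through time 3.

Hence at time 3, the vertex $z$ and all internal vertices of spines $1,\dots,k$ share a component. From then on,
$$d_{x_1}=\dots=d_{x_k}\ge d_z-2.$$
If $zr$, or some $x_jr$ with $j<k$, were bought, then at that moment $x_kr$ would join the same two components and have $d_{x_k}+d_r>c(x_kr)$. This is impossible.

So the only edges of $F_\alpha$ at the root are of the form $x_jr$ with $j\ge k$. Any path in $F_\alpha$ from $r$ to $z$, or to a level below $k$, traverses a whole spine and costs more than $2L$.

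If $k<J$, the tail vertices of levels $k,\dots,J$ have multiplied prize below 2, and strong pruning deletes all of them. No prize in $S_\alpha$ is then within distance $2L$ of the root. If $k=J$, the only prize within that distance belongs to level $J$. It totals at most $5L(3/4)^J\le1/L$. $\square$

This example spends $\Theta(L)$ fresh vertices on each of $\Theta(\log L)$ scales of $\alpha$. The upper bound shows that for unrooted growth such an expense cannot be avoided. We need one more counting lemma.

**LEMMA 4.1.** *At time $t$, let $R$ be a rooted subtree of $C$, and let $M,Z\subseteq C$. Let $Y$ be the union of $R$ and the paths of bought edges from $r$ to the vertices of $M$. Suppose that every past or present component that meets $Y$ either meets $R\cup M$ or lies inside $Z$. Then*
$$c(Y)-c(R)\le2|M|t+2\alpha p(Z).$$

*Proof.* At time $\xi\le t$, contract the current components in $Y$. Then contract all those meeting $R$ into a single node. The result is a tree. Its edges are the edges of $Y$ outside $R$ that still join different components.

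Let $A$ consist of the node containing $R$ and all other active nodes. Each leaf outside $A$ meets $M$, and at most $|M|$ nodes meet $M$. By (3.3), the degree sum of $A$ is at most $2|M|$ plus twice the number of active components inside $Z$. This sum bounds the rate at which the edges of $Y$ outside $R$ are being paid for. Integrate over $\xi$ and apply (3.2). $\square$

*Proof of Theorem 4.3(b).* The lower bounds follow from (a). For the upper bounds, let $Q>0$ and $\tau=OPT(Q)$. If $\tau=0$, then edges of cost 0 bought at time 0 connect prize $Q$ to the root, and strong pruning keeps that prize. So assume $\tau>0$.

For rooted growth, take $\alpha=2n\tau/Q$. By (4.1) and (3.1), the tree $S_\alpha\cap U$ has prize at least $Q/2$ and cost at most $2n\tau$.

The argument for unrooted growth has three steps.

*Step 1: Choosing the multiplier.* Put $\alpha_0=4\tau/Q$. Lemma 3.1 gives a time $t\le\tau$ at which $s(C)\ge3\tau$. Keep this $t$ fixed. Since $D\ge0$, Lemma 3.3 shows that $\phi(\alpha)/\alpha$ is nondecreasing. Thus $\phi(\alpha)\ge3\alpha Q/4$ for all $\alpha\ge\alpha_0$.

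Ignore the finitely many exceptional multipliers of Lemma 3.3. Call $\alpha\ge\alpha_0$ *steep* if $\phi\le3n\tau$ and $\alpha\phi'\ge4\phi/3$. If $\alpha$ is not steep, then $D<\phi/3$, either because $D\le n\tau$ or by (3.4). In that case (3.1) gives
$$\alpha p(S_\alpha\cap U)\ge\phi-D\ge\alpha Q/2.\tag{4.8}$$

Measure sets of multipliers by $d\alpha/\alpha$. The function $\ln\phi$ is nondecreasing. On the steep set it lies between $\ln(3\tau)$ and $\ln(3n\tau)$, and its derivative with respect to $\ln\alpha$ is at least $4/3$. So the steep set has measure at most $\frac34\ln n$. The non-steep part of $[\alpha_0,n^{7/8}\alpha_0]$ therefore has measure at least $\frac18\ln n$.

Call $v$ *poor* if $\alpha p(v)\le4\tau$, and *rich* otherwise. Let $\Pi(\alpha)$ be the sum of $\alpha p(v)$ over the poor vertices. Each vertex contributes at most $4\tau$ to $\int_0^\infty\Pi(\alpha)\,d\alpha/\alpha$. Hence there is a non-steep $\alpha$ with
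$$\Pi\le32n\tau/\ln n,\qquad\alpha Q\le4n^{7/8}\tau.\tag{4.9}$$
Fix this $\alpha$, and write $S=S_\alpha$.

*Step 2: Bounding the discarded prize.* Apply Lemma 4.1 with $R=S\cap C$, with $M$ the rich vertices of $C\setminus S$, and with $Z$ the poor vertices of $C$. Adding $Y$ to $S$ cannot increase its net worth, so
$$\alpha p(M)\le2|M|\tau+2\Pi\le\alpha p(M)/2+2\Pi.$$
Thus $\alpha p(M)\le4\Pi$. Let $W$ be the set of rich vertices of $S\cap C$. Then
$$\alpha p(C\setminus W)\le5\Pi.$$

*Step 3: Selecting the subtree.* If $p(W)<Q/2$, take $S\cap U$. It has enough prize by (4.8), and its cost is at most
$$2D\le2\alpha p(C)\le\alpha Q+10\Pi.$$

Otherwise, partition $C$ into *cells* by replaying its merges. Each vertex of $W$ starts a cell and is its *center*. Whenever a component disjoint from $W$ merges with a component meeting $W$, through an edge with endpoint $y$ in the latter, add the whole former component to the cell of $y$. The cells are connected. A component that meets $W$ contains the cell center of each of its vertices.

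Begin with the cell of $r$, and add adjacent cells until the set $M'$ of their centers has prize at least $Q/2$. Centers are rich, so $|M'|\le\alpha Q/(8\tau)+1$. Let $Y'$ be the union of the paths from $r$ to $M'$. It lies in $S$, and it also lies in the chosen cells. Every component meeting $Y'$ therefore either meets $M'$ or lies inside $C\setminus W$. Lemma 4.1, with $R=\{r\}$, gives
$$c(Y')\le\alpha Q/4+2\tau+10\Pi.$$

In both cases, (4.9) bounds the cost by $O(\tau n/\log n)$. $\square$

## 5 Conclusion

Strong pruning cannot be improved upon within a single run, but it can make the tradeoff curve worse by a polynomial factor. By Theorem 4.2(c), any pruning rule with a constant hull ratio must sometimes return a tree that loses money at the multiplier used for growth. When the curve is the object of interest, one can use 2-pruning. It is the same linear-time procedure, it has point and hull ratios at most 2, and no fixed $\theta\in[1,2)$ gives a bounded hull ratio.

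Two questions remain. Our matching upper bounds for hulls and subtrees use the monotonicity of unrooted growth, which rooted growth lacks [12]. For rooted growth, the hull ratio is only known to lie between $(1-o(1))\sqrt{2n}$ and $n$, and the subtree ratio is determined up to a factor of $O(\log n)$. We have also run no experiments, and it would be useful to learn how 2-pruning performs on street map instances.
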